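# AN INFEASIBLE INTERIOR-POINT ALGORITHM FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH AN ITERATION BOUND GOVERNED BY THE COUPLING RANK

Claude

*Autonomous unpublished manuscript*

We study a kernel-based infeasible interior-point algorithm for monotone linear complementarity problems (LCPs) of order $n$ that have a solution in a known box. Suppose that the matrix is given as a monotone block diagonal matrix, with blocks of order at most $b$, plus a matrix of rank at most $r$, where $1\le r\le n$. We prove that $\sqrt r\,(b\log(3n/r))^{O(1)}\log(3nE_0/\epsilon)$ full steps yield an $\epsilon$-solution, where $E_0$ is the usual initial error. Each step needs one Newton system and one computation of leverage scores. The choice $b=1$, $r=n$ is always available and gives the best known general order $\sqrt n$. For fixed $b$ and $r$ the bound is polylogarithmic in $n$, even if the matrix is nonsingular and nonsymmetric. The rank may be replaced by a smaller effective rank. For $b=1$, a splitting whose rank is optimal up to a factor of four can be computed by Gaussian elimination.

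*Keywords:* linear complementarity problems, infeasible interior-point method, kernel function, leverage scores, polynomial complexity

*Classification:* 90C51, 90C33

## 1. INTRODUCTION

Monotone LCPs include the optimality conditions of linear optimization (LO) and of convex quadratic optimization, as well as many equilibrium models [4]. Large instances often consist of many small subsystems that interact through a few shared quantities. Two-stage stochastic programs and portfolio problems with a factor model are of this kind.

Kojima et al. [8] solved monotone LCPs by an interior-point method (IPM) that needs $O(\sqrt n)$ iterations per digit of accuracy. Ye [15] reached this order from an infeasible start by homogenization. The full-Newton step infeasible IPM of Roos [12], extended to LCPs in [11], needs $O(n)$ iterations per digit. Guerdouh, Chikouche and Kheirfam [6] based its feasibility step on the kernel function (KF)

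$$\psi(t)=\frac{t^2-1}{2}-\int_1^t\frac{\cosh 1}{\cosh y}\,dy .\tag{1}$$

Their Theorem 3.9 assumes a solution with $\|x^*\|_\infty\le\xi_p$ and $\|s^*\|_\infty\le\xi_d$. It bounds the number of iterations by

$$88\,n\log\frac{E_0}{\epsilon},\qquad E_0=\max\{n\xi_p\xi_d,\ \|\xi_de-\xi_pMe-q\|\}.\tag{2}$$

The benchmark for an improvement is therefore $\sqrt n$, not $n$. The recent bounds of Ma, Végh and Vladu [10] for sufficient LCPs also have order $\sqrt n$ in the monotone case.

Smaller orders are known in special cases. Vladu [14] obtained the exponent $1/3$ for quadratic problems with symmetric M-matrices. For LO, Lee and Sidford [9] replaced $n$ by the rank of the constraint matrix, up to logarithms. This does not help when there are many subsystems with their own equations and variables, because the rank then grows with their number. The decomposition IPM of Zhao [16] has a bound that grows with the number of scenarios. Gordon's method [5] for LCPs with a low-rank structure has cheap iterations, but needs $O(\sqrt n\log(1/\epsilon))$ of them. For optimization problems, cutting-plane methods such as [13] avoid the dependence on the number of subsystems. However, their number of rounds is linear in the number of shared variables, and every round solves all the subproblems.

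Under the hypothesis of [6], we replace (2) by

$$O\Big(\sqrt r\,\ell^{7/2}\log\frac{3nE_0}{\epsilon}+\sqrt r\,\ell^{5}\Big),\qquad \ell=b\log\frac{3n}{r}.\tag{3}$$

Here $\Lambda$ is any given monotone block diagonal matrix with blocks of order at most $b$, and $r\in[1,n]$ bounds the rank, or just an effective rank, of $M-\Lambda$. For $b=1$, (3) is always $O(\sqrt n\log(3nE_0/\epsilon))$. For fixed $b$ it is of smaller order whenever $r=o(n)$. We know of no earlier bound of this kind for monotone LCPs. With general blocks it appears to be new for LO as well.

Several ingredients come from earlier work. Leverage scores as weights go back to Vaidya [13]. The weighted path, and the use of two norms to follow it, are due to Lee and Sidford [9]. The primal-dual version with a small damping exponent is due to van den Brand et al. [2]. We also use the iteration of Cohen and Peng [3], ridge leverage scores [1], and an artificial pair of variables as in [8]. Blockwise rescaling of leverage scores occurs in sparsification [7]. The new points are to take the scores through the resolvent of $\Lambda$ and to average them slightly within each block. Lemma 3.4 shows that full kernel steps can then track the weights.

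We use the following notation. The all-one vector is $e$. Products, quotients and functions of vectors are componentwise, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$. For $w>0$ we put $\langle u,u'\rangle_w=\sum_iw_iu_iu_i'$, with norm $\|\cdot\|_w$. For an index set $B$, $u_B$ is the restriction of $u$ to $B$, and $u(B)=\sum_{i\in B}u_i$. For a matrix $Y$, $Y_B$ consists of the rows in $B$, and $Y_i$ is row $i$ written as a column. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Constants in $O(\cdot)$ depend only on the KF. Arithmetic is exact.

Section 2 describes the algorithm and Section 3 proves (3). Section 4 evaluates the bound for several classes of problems. Section 5 concludes.

## 2. PRELIMINARIES

Let $M\in\mathbb R^{n\times n}$ be monotone, that is, $u^TMu\ge0$ for all $u$. The problem is

$$(P)\qquad s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge0 .$$

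A pair $x,s\ge0$ is an $\epsilon$-solution if $x^Ts\le\epsilon$ and $\|s-Mx-q\|\le\epsilon$. We assume that $(P)$ has a solution with $\|x^*\|_\infty\le\xi_p$ and $\|s^*\|_\infty\le\xi_d$ for given $\xi_p,\xi_d>0$, and that $0<\epsilon\le E_0$.

### 2.1. Leverage scores and splittings

Let $A$ be a matrix, and let $\Gamma$ be symmetric positive semidefinite with as many columns as $A$. Consider the orthogonal projector onto the column space of $\binom{A}{\Gamma^{1/2}}$. Its diagonal entries in the rows of $A$ form the vector $\sigma(A,\Gamma)$ of *leverage scores*. Thus $\sigma_i\in[0,1]$ is the least nonnegative number with

$$(Ay)_i^2\le\sigma_i\big(\|Ay\|^2+y^T\Gamma y\big)\quad\text{for all }y,\tag{4}$$

and $e^T\sigma\le\operatorname{rank}A$. Inequality (4) gives the following rule.

**(R)** If the rows of $A$ are multiplied by numbers whose squares lie in $[1/t,t]$, then each score is multiplied by a number in $[t^{-2},t^2]$.

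**Definition 2.1.** Let $1\le b,r\le n$, and partition $\{1,\dots,n\}$ into blocks of size at most $b$. Let $\Lambda$ be monotone and block diagonal. Let $\Gamma$ be symmetric with $0\preceq\Gamma\preceq M+M^T$. We call $(\Lambda,\Gamma)$ a *$(b,r)$-splitting* of $M$ if

$$e^T\sigma\big(D^{1/2}(D+\Lambda)^{-1}(M-\Lambda),\Gamma\big)\le r$$

for every positive diagonal matrix $D$.

The condition holds with $\Gamma=0$ whenever $\operatorname{rank}(M-\Lambda)\le r$. In particular, $(0,0)$ is always a $(1,n)$-splitting.

Divide $x$ by $\xi_p$, divide $s$ and $q$ by $\xi_d$, and multiply $M,\Lambda,\Gamma$ by $\xi_p/\xi_d$. This preserves Definition 2.1. Until the end of Section 3 we therefore assume $x^*,s^*\le e$, while $E_0$ keeps its original value. It suffices to find $\hat x,\hat s\ge0$ and a number $g$ with

$$\hat s-M\hat x-q=g\,(e-Me-q),\qquad 0\le g\le\epsilon/E_0,\qquad \hat x^T\hat s\le\epsilon/E_0.\tag{5}$$

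### 2.2. Kernel functions and parameters

We allow every KF that is three times continuously differentiable near $1$ and satisfies

$$\psi'(1)=0,\qquad \eta:=\tfrac12\psi''(1)\in(0,1).\tag{6}$$

For the KF (1) we have $\eta=(1+\tanh1)/2$. Let $\beta\in(0,1)$ be a small constant depending only on $\psi$, to be fixed in Section 3.3. Put

$$\alpha=\frac{\min\{1-\eta,1/10\}}{\log(3n/r)},\qquad \alpha'=\frac{\alpha}{1+\alpha},\qquad \kappa=\frac{\alpha'}{b},$$

$$\tau=\beta\kappa,\qquad \tau_1=\tau\sqrt\kappa,\qquad \tau_2=\tau\tau_1,\qquad \gamma^0=r/\tau^3,\qquad \mu^0=16n^2 .$$

We add the index $n+1$ as a block of its own. For a parameter $\gamma\ge r$ let $c=(\frac rne,\gamma)\in\mathbb R^{n+1}$. For $i$ in a block $B$ define

$$(Qu)_i=u_i+\alpha\frac{u(B)}{|B|},\qquad m(w)_i=\Big(\frac{c(B)}{w(B)}\Big)^{\alpha}.$$

Both maps act blockwise, so they are defined on $\mathbb R^n$ as well.

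### 2.3. Starting point and perturbed problem

For $w\in\mathbb R^n_{++}$ let

$$T(w)=Q\,\sigma\big(\operatorname{diag}(m(w))^{1/2}(I+\Lambda)^{-1}(M-\Lambda),\Gamma\big)+\tfrac rne .$$

Iterate $T$ from $\frac rne$, and let $w^0$ be the first iterate with

$$\|\log(T(w^0)/w^0)\|_\infty\le\tau^3/\sqrt r .\tag{7}$$

Put

$$x^0=s^0=4n\sqrt{w^0},\quad z=(I+M)^{-1}q,\quad p_x=x^0+z,\quad p_s=s^0-z,\quad \chi^0=\mu^0(\gamma^0+1+\alpha).$$

The iterates are positive vectors $\tilde x=(x,\nu)$ and $\tilde s=(s,\chi)$ satisfying

$$\begin{aligned}s&=Mx+q+\nu(p_s-Mp_x),\\ \chi&=\chi^0+p_s^T(x^0-x)+p_x^T(s^0-s)-(1-\nu)p_x^Tp_s .\end{aligned}\tag{8}$$

Since $p_s-Mp_x=s^0-Mx^0-q$, the first equation is the usual perturbed problem. The second gives the infeasibility parameter $\nu$ a complementary variable. The point $\tilde x=(x^0,1)$, $\tilde s=(s^0,\chi^0)$ satisfies (8).

Let $(\Delta\tilde x,\Delta\tilde s)$ be the difference of two solutions of (8), and put $y=\Delta x-\Delta\nu\,p_x$. Then $\Delta s-\Delta\nu\,p_s=My$, and

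$$\Delta\tilde x^T\Delta\tilde s=(\Delta x-\Delta\nu\,p_x)^T(\Delta s-\Delta\nu\,p_s)=y^TMy\ge0 .\tag{9}$$

So (8) has the form $\tilde s=\tilde M\tilde x+\tilde q$ with $\tilde M$ monotone. Moreover,

$$\binom{\Delta s-\Lambda\Delta x}{-\Delta\nu}=F\binom{y}{\Delta\nu},\qquad F=\begin{pmatrix}M-\Lambda&p_s-\Lambda p_x\\0&-1\end{pmatrix}.\tag{10}$$

### 2.4. An iteration of the algorithm

For an iterate and parameters $\mu>0$, $\gamma\ge r$, define

$$w=\frac{\tilde x\tilde s}{\mu},\qquad m=m(w),\qquad K=\begin{pmatrix}S+\Lambda X&0\\0&\nu\end{pmatrix},\qquad A=\operatorname{diag}(m\tilde x\tilde s)^{1/2}K^{-1}F .$$

With $\tilde\Gamma=\operatorname{diag}(\Gamma,0)$, let

$$\sigma=\sigma(A,\tilde\Gamma),\qquad \omega=Q\sigma+c,\qquad v=\sqrt{w/\omega},\qquad \phi=\log(w/\omega).$$

The algorithm keeps $\tilde x\tilde s$ close to $\mu\omega$. The proximity measure is $\delta=\|\phi\|_*$, where

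$$\|u\|_*=\max\Big\{\max_B\frac{\|u_B\|_\omega}{\tau_1\sqrt{\omega(B)}},\ \frac{\|u\|_\omega}{\tau_2}\Big\}.$$

The search direction is the unique solution of

$$\Delta\tilde s=\tilde M\Delta\tilde x,\qquad \tilde s\Delta\tilde x+\tilde x\Delta\tilde s=-\mu\,\omega\,v\,\psi'(v).\tag{11}$$

For $\omega=e$, the right-hand side is the one used in the feasibility step of [6]. No centering steps are needed.

**Algorithm 1.**

> **Input:** $M,q$, a $(b,r)$-splitting, bounds $\xi_p,\xi_d$, and an accuracy $\epsilon$.
>
> 1. Rescale the problem and compute $w^0$. Set $\tilde x:=(x^0,1)$, $\tilde s:=(s^0,\chi^0)$, $\mu:=\mu^0$, $\gamma:=\gamma^0$.
> 2. **While** $3\mu^0\gamma^0\,\tilde x^T\tilde s>\epsilon/E_0$:
>    - compute $\omega$ and solve (11);
>    - set $(\tilde x,\tilde s):=(\tilde x+\Delta\tilde x,\tilde s+\Delta\tilde s)$;
>    - with $\theta=\tau\tau_2/\sqrt\gamma$, set $\mu:=(1-\theta)\mu$ and $\gamma:=\max\{r,(1-\theta)\gamma\}$.
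> 3. With $g=\tilde x^T\tilde s$, put $\hat x=(1-g)(x-\nu p_x)+ge$ and $\hat s=(1-g)(s-\nu p_s)+ge$. **Return** $(\xi_p\hat x,\xi_d\hat s)$.

## 3. ANALYSIS OF THE ALGORITHM

We show that $\delta\le1$ holds at the start and is preserved by each iteration. Until $\beta$ is fixed, all $O$-constants are independent of $\beta$, and $\tau$ is assumed smaller than a suitable constant depending on $\psi$.

### 3.1. Technical lemmas

Fix an iterate. Let the columns of $\binom{Z}{Z'}$ be an orthonormal basis of the column space of $\binom{A}{\tilde\Gamma^{1/2}}$, and put $P=ZZ^T$. Then $\sigma_i=\|Z_i\|^2$ and $0\preceq P\preceq I$.

For a vector $u$, let $\bar u$ be the vector that equals $\sum_{i\in B}\omega_iu_i/\omega(B)$ on each block $B$. The map $u\mapsto\bar u$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_\omega$. For a matrix $Y$ of the same size as $Z$ put

$$\|Y\|_*=\Big\|\big(\|Y_i\|/\sqrt{\omega_i}\big)_i\Big\|_*,\qquad \mathcal J(Y)=\frac{Q\big((Z_i^TY_i)_i\big)}{\omega}.$$

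Finally, let $o_B=\alpha'\omega(B)/|B|$. Since $\omega(B)=(1+\alpha)\sigma(B)+c(B)$ and $c$ is constant on $B$, every $i\in B$ satisfies

$$\omega_i\ge\sigma_i+o_B,\qquad \omega_i\ge\kappa\,\omega(B),\qquad \sigma_i\le(1-\kappa)\omega_i .\tag{12}$$

**Lemma 3.1.** For all vectors $u,u'$, matrices $Y$ and blocks $B$:

(a) $\|u\|_\infty\le\tau\|u\|_*$, $\ \|uu'\|_*\le\tau\|u\|_*\|u'\|_*$ and $\|\bar u\|_*\le\|u\|_*$.

(b) $\|(Q(\omega u)/\omega)_B\|_\omega\le2\|u_B\|_\omega$ and $\|\mathcal J(Y)_B\|_\omega\le2\|Y_B\|_F$.

(c) $\|\operatorname{diag}(u)Z\|_*\le\|u\|_*$, and $\|NY\|_*\le\|N\|\,\|Y\|_*$ for block diagonal $N$.

(d) $\|(PY)_B\|_F\le\sqrt{\omega(B)}\,\|Y\|_F$ and $\|PY\|_*\le\|Y\|_*$.

*Proof.* (a) By (12), $\kappa\omega(B)u_i^2\le\|u_B\|_\omega^2\le\tau^2\kappa\,\omega(B)\|u\|_*^2$. This gives the first two claims. The third holds because averaging is a projection on each block.

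(b) On $B$, the vector $Q(\omega u)/\omega-u$ has entries $(1+\alpha)o_B\bar u_i/\omega_i$. Since $o_B\le\omega_i$, its squared norm is at most $(1+\alpha)^2\alpha'\|\bar u_B\|_\omega^2\le\|u_B\|_\omega^2$. For the second claim take $u_i=Z_i^TY_i/\omega_i$, so that $\omega_iu_i^2\le\|Y_i\|^2$.

(c) This follows from $\sigma\le\omega$ and $\|(NY)_B\|_F\le\|N\|\,\|Y_B\|_F$.

(d) We have $\|(PY)_i\|\le\sqrt{\sigma_i}\,\|Y\|_F$ and $\|PY\|_F\le\|Y\|_F$. Now use $\tau_2\le\tau_1$. □

**Lemma 3.2.** If $\delta\le1$, then $\frac23\omega\le w\le\frac32\omega$, $\ \frac12e\le m\le2e$ and $e^T\omega\le8\gamma$.

*Proof.* Lemma 3.1(a) gives $\|\phi\|_\infty\le\tau\le1/10$, which proves the first claim. Also $1\le\omega(B)/c(B)\le2.1\,n/r$. Hence $w(B)/c(B)\in[2/3,3n/r]$, and the choice of $\alpha$ gives the second claim.

The first $n$ columns of $A$ vanish in row $n+1$. In the other rows they form the matrix $\operatorname{diag}(m)^{1/2}D^{1/2}(D+\Lambda)^{-1}(M-\Lambda)$, where $D=SX^{-1}$. By Definition 2.1 and (R), the scores of this matrix sum to at most $4r$. The last column adds a projector of rank one, so $e^T\sigma\le4r+1$. Therefore $e^T\omega\le1.1(4r+1)+r+\gamma\le8\gamma$. □

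Next we consider the relative directions

$$d_x=\Delta\tilde x/\tilde x,\qquad d_s=\Delta\tilde s/\tilde s,\qquad h=d_x+d_s,\qquad d=d_x-d_s,$$

and the block diagonal matrix $C=K^{-1}\operatorname{diag}(S-\Lambda X,-\nu)$.

**Lemma 3.3.** We have $\|(Cu)_B\|_w\le\|u_B\|_w$ for all $u$ and $B$. If $\delta\le1$, then

$$\|d\|_w\le\|h\|_w,\qquad \|d-Ch\|_\infty\le6\|h\|_w .$$

*Proof.* On the last block $C=-1$. On any other block put $u'=(u+Cu)/2$ and $u''=(u-Cu)/2$. Then $Ku'=Su$, that is, $Su''=\Lambda Xu'$. Hence $\mu\langle u',u''\rangle_w=(Xu')^T\Lambda(Xu')\ge0$ on that block. This is the first claim.

By (9), $\|h\|_w^2-\|d\|_w^2=4y^TMy/\mu\ge0$. In particular, $y^T\Gamma y\le\frac\mu2\|h\|_w^2$. Put $\tilde y=(y,\Delta\nu)$ and $\pi=K^{-1}F\tilde y$. By (10),

$$\pi=\tfrac12(I+C)d_s-\tfrac12(I-C)d_x=\tfrac12(Ch-d).$$

So $\|\pi\|_w\le\|h\|_w$. Since $(A\tilde y)_i^2=\mu m_iw_i\pi_i^2$, inequality (4) and Lemma 3.2 give

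$$\tfrac12w_i\pi_i^2\le\tfrac52\sigma_i\|h\|_w^2\le\tfrac{15}4w_i\|h\|_w^2 .$$

Thus $|\pi_i|\le3\|h\|_w$. □

A step toward the target $\mu\omega$ also moves the target. The next lemma controls this feedback.

**Lemma 3.4.** Restrict all vectors, and the rows of all matrices, to some union of blocks. Let $R$ be a symmetric matrix on these rows with $0\preceq R\preceq I$. For any $Y^0$ put

$$Y=Y^0+\alpha\eta\operatorname{diag}(\bar\phi)Z,\qquad \zeta=\mathcal J(RY).$$

Then

$$\|(1-\eta)\phi-\zeta\|_\omega^2\le(1-\eta)\|\phi\|_\omega^2+\frac1\eta\|Y^0\|_F^2 .$$

*Proof.* Let $Y'=RY$ and $t_i=Z_i^TY_i'$. From $\omega\zeta=Qt$ we get $\alpha t(B)=\alpha'\omega(B)\bar\zeta_i$ for $i\in B$. Since $R^2\preceq R$,

$$\|Y'\|_F^2\le\operatorname{tr}(Y'^TY)=\operatorname{tr}(Y'^TY^0)+\alpha'\eta\langle\bar\phi,\bar\zeta\rangle_\omega .$$

Using $2\operatorname{tr}(Y'^TY^0)\le\|Y'\|_F^2+\|Y^0\|_F^2$, we obtain

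$$\|Y'\|_F^2\le\|Y^0\|_F^2+2\alpha'\eta\langle\bar\phi,\bar\zeta\rangle_\omega.\tag{13}$$

Next, $\omega_i\zeta_i=t_i+o_B\bar\zeta_i$ and $|t_i|\le\sqrt{\sigma_i}\,\|Y_i'\|$. The Cauchy–Schwarz inequality and (12) give

$$\omega_i^2\zeta_i^2\le(\sigma_i+o_B)\big(\|Y_i'\|^2+o_B\bar\zeta_i^2\big)\le\omega_i\big(\|Y_i'\|^2+o_B\bar\zeta_i^2\big).$$

Divide by $\omega_i$, sum over $i$, and insert (13). This yields

$$\|\zeta\|_\omega^2\le\|Y^0\|_F^2+\alpha'\big(\|\bar\zeta\|_\omega^2+2\eta\langle\bar\phi,\bar\zeta\rangle_\omega\big)\le\|Y^0\|_F^2+\alpha'\|\zeta+\eta\phi\|_\omega^2 .$$

The claim now follows from $\alpha'\le1-\eta$ and the identity

$$\|(1-\eta)\phi-\zeta\|_\omega^2=(1-\eta)\|\phi\|_\omega^2+\frac1\eta\|\zeta\|_\omega^2-\frac{1-\eta}{\eta}\|\zeta+\eta\phi\|_\omega^2 .\qquad\square$$

### 3.2. Analysis of the full step

A superscript $+$ marks quantities after the step, with $\mu$ and $\gamma$ unchanged. All norms in the proof refer to the old point, except in its last sentence.

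**Lemma 3.5.** If $\delta\le1$, then $\tilde x^+,\tilde s^+>0$, $\ \omega_i^+=(1+O(\tau))\omega_i$ for all $i$, and

$$\delta^+\le1-\tfrac12\eta\kappa+O(\tau).$$

*Proof.* Call a vector or matrix *bounded* if its $*$-norm is $O(1)$. Write $u\doteq u'$ if $\|u-u'\|_*=O(\tau)$. By Lemma 3.1(a), a bounded vector has entries $O(\tau)$, and a product of two bounded vectors is $\doteq0$.

*Step 1: the direction.* By (6) and (11),

$$h=-\psi'(v)/v\doteq-\eta\phi .$$

Also $w_i=(1+O(\tau))\omega_i$. Lemma 3.3 and $\tau_2=\tau\tau_1$ therefore give

$$\|d\|_\omega\le(\eta+O(\tau))\tau_2,\qquad \|d_B\|_\omega\le(\eta+O(\tau))\tau_1\sqrt{\omega(B)} .\tag{14}$$

Thus $h,d,d_x,d_s$ are bounded, and the new iterate is positive. Since $w^+/w=e+h+d_xd_s$, we have $\log(w^+/w)\doteq h$. Furthermore,

$$\frac{w^+(B)}{w(B)}=1+\sum_{i\in B}(1+O(\tau))\frac{\omega_i}{\omega(B)}(h+d_xd_s)_i ,$$

so $\log(m^+/m)\doteq-\alpha\bar h$.

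*Step 2: the matrix $A$.* The definitions of $K$ and $C$ give

$$K^+=K\big(I+\tfrac12\operatorname{diag}(h)-\tfrac12C\operatorname{diag}(d)\big).$$

Put $\hat C=\operatorname{diag}(w)^{1/2}C\operatorname{diag}(w)^{-1/2}$. Lemma 3.3 says that $\|\hat C\|\le1$. Since $m$ is constant on blocks, $\operatorname{diag}(m)$ commutes with $C$. Hence

$$A^+=\operatorname{diag}(e+u)(I+N)^{-1}A,$$

where

$$N=\tfrac12\operatorname{diag}(h)-\tfrac12\hat C\operatorname{diag}(d),\qquad u=\Big(\frac{m^+w^+}{mw}\Big)^{1/2}-e\doteq\tfrac12(h-\alpha\bar h).$$

Define $V$ by $Z+V=\operatorname{diag}(e+u)(I+N)^{-1}Z$. The matrix $N$ is block diagonal with $\|N\|=O(\tau)$, and $NZ$ is bounded. Also $(I+N)^{-1}Z=Z-NZ+(I+N)^{-1}N(NZ)$. By Lemma 3.1(c), $V$ is bounded and $V\doteq\operatorname{diag}(u)Z-NZ$. Therefore

$$2V\doteq Y:=Y^0+\alpha\eta\operatorname{diag}(\bar\phi)Z,\qquad Y^0:=\hat C\operatorname{diag}(d)Z .\tag{15}$$

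*Step 3: the weights.* The new column space is spanned by $\binom{Z+V}{Z'}$. Its Gram matrix is $I+G$, where $G=Z^TV+V^TZ+V^TV$ satisfies $\|G\|_F=O(\tau_2)$. Consequently,

$$\begin{aligned}\sigma_i^+&=(Z_i+V_i)^T(I+G)^{-1}(Z_i+V_i)\\&=\sigma_i+2Z_i^T\big((I-P)V\big)_i+O\big(\|V_i\|^2+\|VZ_i\|^2+\|GZ_i\|^2\big).\end{aligned}$$

The vector $(\|GZ_i\|/\sqrt{\omega_i})_i$ has both its entries and its $\omega$-norm at most $\|G\|_F$, so it is bounded. The same holds with $V$ in place of $G$. The vector $(\|V_i\|/\sqrt{\omega_i})_i$ is bounded by Step 2. Hence the remainder, divided by $\omega$, is $\doteq0$.

By Lemma 3.1(b),(d) and (15), $\omega^+/\omega-e\doteq\mathcal J((I-P)Y)$, and this vector is bounded. This proves the claim on $\omega^+$. Taking logarithms gives

$$\phi^+\doteq(1-\eta)\phi-\mathcal J\big((I-P)Y\big).\tag{16}$$

*Step 4: the two norms.* By (12), every block satisfies $\|Y^0_B\|_F^2\le(1-\kappa)\|d_B\|_\omega^2$. Apply Lemma 3.4 to all rows with $R=I-P$, and use (14). We obtain

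$$\|(1-\eta)\phi-\mathcal J((I-P)Y)\|_\omega^2\le(1-\eta\kappa+O(\tau))\,\tau_2^2 .$$

Apply it again to a single block with $R=I$:

$$\|((1-\eta)\phi-\mathcal J(Y))_B\|_\omega^2\le(1-\eta\kappa+O(\tau))\,\tau_1^2\,\omega(B).$$

By Lemma 3.1(b),(d), the omitted term satisfies

$$\|\mathcal J(PY)_B\|_\omega\le2\sqrt{\omega(B)}\,\|Y\|_F=O(\tau)\,\tau_1\sqrt{\omega(B)} .$$

Together with (16), these estimates give $\|\phi^+\|_*\le1-\frac12\eta\kappa+O(\tau)$. Replacing $\omega$ by $\omega^+$ changes the norm by a factor $1+O(\tau)$. □

### 3.3. The parameter update and the starting point

**Lemma 3.6.** If $\delta\le1$ before an iteration, then $\delta\le1-\frac12\eta\kappa+O(\tau)$ after it.

*Proof.* By Lemma 3.5, only the update of $\mu$ and $\gamma$ remains. It multiplies each entry of $w$, $c$ and $m$ by $1+O(\theta)$. By (R), the same is true of $\sigma$ and $\omega$. Thus each entry of $\phi$ changes by $O(\theta)$, and the norm changes by a factor $1+O(\theta)$. Lemmas 3.2 and 3.5 give $\|e\|_*=O(\sqrt\gamma/\tau_2)$. So $\delta$ increases by $O(\theta\sqrt\gamma/\tau_2)=O(\tau)$. □

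**Lemma 3.7.** The vector $w^0$ is found after $O(\log 3n)$ evaluations of $T$. It satisfies $e^Tw^0\le6r$, and

$$4\sqrt n\,e\le x^0\le7ne,\qquad \tfrac34x^0\le p_x,p_s\le\tfrac54x^0 .\tag{17}$$

At the starting point, $\delta=O(\beta)$.

*Proof.* All iterates of $T$ have entries in $[r/n,3]$, so their multipliers $m$ lie in $[1/2,1]$. As in Lemma 3.2, their entries sum to at most $6r$.

By (R), $T$ is Lipschitz with constant $2\alpha\le1/5$ for the metric $\|\log(w/w')\|_\infty$. The first step has length at most $\log(3n/r)$. Hence (7) is reached after $O(\log3n)$ steps.

The pair $(-z,z)$ satisfies $s=Mx+q$, so $(x^*+z)^T(s^*-z)\ge0$. It follows that $\|z\|\le\|s^*-x^*\|\le\sqrt n$. This proves (17).

It remains to estimate the effect of the last column of $\binom{A}{\tilde\Gamma^{1/2}}$. Let $\Pi$ be the projector onto the span of the first $n$ columns. Its first $n$ diagonal entries are the scores in $T(w^0)$, and its row $n+1$ is zero. Write the last column as $f-a\,e_{n+1}$, where $e_{n+1}$ is a unit vector and $f_{n+1}=0$. Then

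$$a^2=m_{n+1}\chi^0\ge\mu^0\gamma^0 .$$

The nonzero part of $f$ is $\operatorname{diag}(m)^{1/2}(I+\Lambda)^{-1}(p_s-\Lambda p_x)$. Since $\Lambda$ is monotone, $(I+\Lambda)^{-1}$ and $(I+\Lambda)^{-1}\Lambda$ have norm at most $1$. Hence $\|f_B\|^2\le7\mu^0w^0(B)$ and $\|f\|^2\le42\mu^0r$.

The full projector is $\Pi+uu^T$, where $u$ is the unit vector in the direction $(I-\Pi)f-a\,e_{n+1}$. Using $r/\gamma^0=\tau^3$, we find $1-u_{n+1}^2=O(\tau^3)$. For $B\subseteq\{1,\dots,n\}$,

$$\|u_B\|^2\le\frac{2\|f_B\|^2+2\|f\|^2\sum_{i\in B}\Pi_{ii}}{a^2}=O\big(\tau^3w^0(B)\big).$$

On the first $n$ indices, $\omega=T(w^0)+\varrho$ with $\varrho=Q(u^2)$. The second inequality of (12) also holds for $T(w^0)$. Hence $\varrho_i/w^0_i=O(\tau^3/\kappa)$ and $\sum_{i\le n}\varrho_i=O(\tau^3)$. By (7) and the choice of $\chi^0$,

$$|\phi_i|=O\Big(\frac{\tau^3}{\sqrt r}+\frac{\varrho_i}{w_i^0}\Big)\quad(i\le n),\qquad |\phi_{n+1}|=O\Big(\frac{\tau^3}{\gamma^0}\Big).$$

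Therefore $\|\phi\|_\infty=O(\tau^3/\kappa)=O(\beta\tau_1)$ and $\|\phi\|_\omega=O(\tau^3/\sqrt\kappa)=O(\beta\tau_2)$. □

Since $\tau=\beta\kappa$, we can now fix $\beta$, depending only on $\psi$, so that the bounds on $\delta$ in Lemmas 3.6 and 3.7 are at most $1$. Then all iterates are positive and satisfy $\delta\le1$.

### 3.4. Iteration bound

**Theorem 3.8.** Let $\psi$ be the KF (1), or any KF as in Section 2.2. Let $M$ be monotone with a given $(b,r)$-splitting. Suppose that $(P)$ has a solution with $\|x^*\|_\infty\le\xi_p$ and $\|s^*\|_\infty\le\xi_d$, and let $0<\epsilon\le E_0$. Then Algorithm 1 returns an $\epsilon$-solution after

$$O\Big(\sqrt r\,\ell^{7/2}\log\frac{3nE_0}{\epsilon}+\sqrt r\,\ell^5\Big)$$

iterations, where $\ell=b\log(3n/r)$.

*Proof.* We first count the iterations. As long as $\gamma$ stays above $r$, each iteration reduces $\sqrt\gamma$ by at least $\tau\tau_2/2$. So $\gamma=r$ after at most

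$$1+\frac{2\sqrt{\gamma^0}}{\tau\tau_2}=O(\sqrt r\,\kappa^{-5})$$

iterations. From then on, $1/\theta=O(\sqrt r\,\kappa^{-7/2})$. By Lemma 3.2, $\tilde x^T\tilde s\le12\mu\gamma^0$. The loop has therefore ended once

$$\frac{\mu}{\mu^0}\le\frac{\epsilon}{36(\mu^0\gamma^0)^2E_0}.$$

Since $1/\kappa=O(\ell)$ and $\log(\mu^0\gamma^0)=O(\log3n)$, the bound follows.

We now verify (5). Let $\chi^*$ be the value given by (8) at $(x,s,\nu)=(x^*,s^*,0)$. By (17),

$$\chi^*=\chi^0+p_s^T\big(x^0-x^*-\tfrac12p_x\big)+p_x^T\big(s^0-s^*-\tfrac12p_s\big)\ge\chi^0 .$$

Apply (9) to this point and the last iterate. This gives $\nu\chi^*\le g$, so $\nu\le g/(16n^2)$. The stopping rule gives $g<\epsilon/E_0\le1$. Hence $\nu<1$ and $\nu p_x,\nu p_s\le ge$. It follows that

$$0<\hat x\le x+ge,\qquad 0<\hat s\le s+ge .$$

The pair $(x-\nu p_x,s-\nu p_s)$ has zero residual, which proves the equation in (5). Finally, $\chi>0$ and $p_x,p_s\ge e$ imply

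$$e^T(x+s)\le\chi^0+p_s^Tx^0+p_x^Ts^0=\chi^0+2\mu^0e^Tw^0\le2\mu^0\gamma^0 .$$

Thus $\hat x^T\hat s\le g(1+2\mu^0\gamma^0+n)\le3\mu^0\gamma^0g\le\epsilon/E_0$. □

**Remark 3.9.** Count the evaluation of a scalar function as one operation. An iteration then costs $O(n^3)$ operations, as in [6]. Suppose that $\Gamma=0$ and that a rank factorization of $M-\Lambda$ is available. Then (11) is a block diagonal system plus a term of rank at most $r+2$, and $A$ has rank at most $r+1$. By the Woodbury formula, an iteration costs $O(n(b+r)^2)$ operations.

## 4. SPECIAL CLASSES OF PROBLEMS

Throughout this section, $M$ is monotone and the assumptions on $(x^*,s^*)$ and $\epsilon$ remain in force.

### 4.1. Small off-diagonal rank

Let $\rho$ be the largest rank of a submatrix $M_{IJ}$ with $I\cap J=\emptyset$. Then $\rho\le n/2$, and $\rho\le\operatorname{rank}(M-D)$ for every diagonal $D$.

**Corollary 4.1.** A nonnegative diagonal $\Lambda$ with $\operatorname{rank}(M-\Lambda)\le4\rho$ can be computed from $M$ in $O(n^2(\rho+1))$ operations. Hence (3) holds with $b=1$ and $r=\Theta(\rho+1)$, with no splitting supplied.

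*Proof.* Starting from empty sets, maintain disjoint sets $I,J$ of a common size $k$ with $M_{IJ}$ nonsingular. Let $R=M-M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}$. If $R_{ij}\ne0$ for distinct $i,j\notin I\cup J$, add $i$ to $I$ and $j$ to $J$. This is one elimination step, and the process stops with $k\le\rho$.

Let $\Lambda'$ be diagonal, with entries $R_{ii}$ for $i\notin I\cup J$ and zero elsewhere. All nonzero entries of $R-\Lambda'$ lie in the rows $J$ or the columns $I$. So $\operatorname{rank}(M-\Lambda')\le3k$.

Let $U=\{i:\Lambda'_{ii}<0\}$. The matrix $(M-\Lambda')_{UU}$ is positive definite and equals $M_{UJ}M_{IJ}^{-1}M_{IU}$. Hence $|U|\le k$. Replacing the negative entries of $\Lambda'$ by zero gives $\Lambda$. □

### 4.2. Block-angular and two-stage problems

**Corollary 4.2.** Suppose that deleting $k$ given rows and the corresponding columns of $M$ leaves a block diagonal matrix with blocks of order at most $b$. Then (3) holds with $r=\min\{n,2k+1\}$.

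*Proof.* Let $\Lambda$ consist of these blocks and of $k$ zero blocks of order one. Principal submatrices of $M$ are monotone, and $\operatorname{rank}(M-\Lambda)\le2k$. □

This covers the optimality conditions of linear and convex quadratic programs with $k$ linking variables and constraints, in which each subsystem has at most $b$ variables and inequalities of its own. For fixed $b$, the bound is $\sqrt{k+1}\,(\log 3n)^{O(1)}\log(3nE_0/\epsilon)$. Both the rank and the nullity of the standard-form constraint matrix may be proportional to $n$.

### 4.3. Decaying singular values

Here $M-\Lambda$ may have full rank.

**Corollary 4.3.** Let $\Lambda$ be block diagonal with blocks of order at most $b$. Suppose that $M+M^T\succeq2\lambda I$ and $\Lambda+\Lambda^T\succeq2\lambda I$ for some $\lambda>0$. If $\varsigma_1,\dots,\varsigma_n$ are the singular values of $M-\Lambda$, then (3) holds with

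$$r=\max\Big\{1,\ \sum_{j=1}^n\frac{\varsigma_j^2}{\varsigma_j^2+8\lambda^2}\Big\}.$$

*Proof.* Take $\Gamma=2\lambda I$. If $(D+\Lambda)u=f$, then $u^TDu\le u^Tf-\lambda\|u\|^2\le\|f\|^2/(4\lambda)$. So the $j$th singular value $a_j$ of the matrix in Definition 2.1 satisfies $a_j^2\le\varsigma_j^2/(4\lambda)$. Its scores sum to $\sum_ja_j^2/(a_j^2+2\lambda)\le r$. □

For example, let $M=\lambda I+L$, where $0<\lambda\le1$ and $L$ is monotone with singular values $\varsigma_j\le j^{-2}$. Then $r=O(\lambda^{-1/2})$, and the iteration bound is $\lambda^{-1/4}$ times logarithmic factors.

## 5. CONCLUSIONS AND REMARKS

Full steps along the hyperbolic kernel direction can follow a path whose weights adapt to the coupling between the blocks of $M$. For a given $(b,r)$-splitting, the factor $88n$ of [6] becomes $\sqrt r$ times a polynomial in $b$ and $\log(3n/r)$. The analysis uses only the smoothness of the KF near $1$ and condition (6).

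For matrices without a good splitting, the result matches the known order $\sqrt n$ and does not improve it. The constants have not been optimized and no numerical tests were made, so we make no claim about practical speed. It remains open whether the power of $b$ can be lowered, and whether the method extends to nested block structures.
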